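# Observability Is Not Enough: An Exponential Lower Bound for Representation Learning with Distractors

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical methods for partially observable reinforcement learning compress each frame with a learned encoder and model only the resulting codes. Theory shows that control is statistically tractable when the modeled process is decodable or observable. We prove that these conditions do not make the encoder learnable when the frames contain distractors.

For every $N$ and every $\eta>0$, we construct a known two-action POMDP with $\mathrm{polylog}(N)$ states per step and horizon $O(\eta^{-1}\log^3N)$. It is $(1-\eta)$-observable, and its belief is decodable from a single code. One of $N$ given encoders recovers its codes exactly, and the distractors affect neither states, codes nor rewards. Even so, every algorithm needs $\Omega(N/\log^3N)$ episodes to find a good policy. Trying the encoders one at a time is therefore essentially optimal, and the sample complexity is $\exp(\Omega((\eta H)^{1/3}))$ in the horizon $H$. The bound also holds for exogenous block MDPs whose decoder class contains a decoder with error probability at most $\eta$ per step.

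## 1 Introduction

Learning in a general partially observable Markov decision process (POMDP) takes exponentially many episodes (Krishnamurthy et al., 2016). Two structural conditions remove this obstacle. Under *decodability*, a short window of observations determines the state or the belief (Efroni et al., 2022a). Under *observability*, different beliefs induce different observation distributions (Golowich et al., 2022; Liu et al., 2022).

Zhang et al. (2024) ask whether such structure can support algorithms that are both efficient and practical, and propose one based on representation learning. Their guarantee is logarithmic in the size of a model class, and it assumes a low-complexity latent variable model of the observations themselves. Images rarely admit such a model, because their backgrounds have rich dynamics of their own. Their implementation, like many others, first encodes each image and then models only the codes. The assumption that matches this practice is that *some encoder in a class $\Phi$* produces a well-structured process. This leads to the question:

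> *If some encoder in $\Phi$ yields a small, decodable and observable POMDP, can a good policy be learned from a number of episodes polynomial in its size and in $\log|\Phi|$?*

We give a **negative** answer.

- We prove that $|\Phi|^{1-o(1)}$ episodes are necessary, which matches exhaustive search (Section 5). The bound is information-theoretic, and it allows arbitrary history-dependent policies.
- The bound holds under very favorable conditions. The latent POMDP is known. The correct encoder returns the exact state with probability at least $1-\eta$ and otherwise omits at most two bits. The omissions are independent of the distractors, and the omitted bits can be recovered one step later (Section 4.1).
- We construct false encoders that pass almost every test of their dynamics, although acting on their outputs almost never succeeds (Section 4.2).

The construction needs $\eta>0$. It gives no lower bound for classes that contain an error-free decoder of the state.

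## 2 Preliminaries

A *latent POMDP* $\mathcal P$ has horizon $H$, states $s_h$, actions $a_h$, transitions $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$, a sensor $o_h\sim\mathbb O_h(\cdot\mid s_h)$, and total reward in $[0,1]$. We call $o_h$ the *code*. The *belief* is the posterior of $s_h$ given the codes so far, for a given action sequence.

**Definition 1 ($L$-decodability, in the form of Zhang et al., 2024).** $\mathcal P$ is $L$-decodable if the belief is a function of the last $L$ codes and the actions between them.

**Definition 2 ($\gamma$-observability; Golowich et al., 2022).** $\mathcal P$ is $\gamma$-observable if $\|\mathbb O_hb-\mathbb O_hb'\|_1\ge\gamma\|b-b'\|_1$ for every $h$ and all distributions $b,b'$ over states.

**Definition 3 (Environment with distractors).** An environment over $\mathcal P$ draws a *distractor* $\xi$ at the start of each episode, independently of all other randomness. At step $h$ it shows a *frame* $x_h=X_h(s_h,o_h,\xi)$. An encoder $\phi$ is *correct* if $\phi(x_h)=o_h$ always.

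The learner sees frames and rewards, and is given a class $\Phi$ that contains a correct encoder. Any policy that acts on the correct codes has exactly its value in $\mathcal P$. As with real images, a frame may contain details of the state that the encoder misses.

We write $v_M(\pi)$ for the value of $\pi$ in environment $M$, and $\mathrm{TV}$ for total variation distance.

## 3 Difficulties in Hiding an Encoder

The usual hard instance is a combination lock. Each hypothesis recommends a random action at every step, and only the recommendations of the true hypothesis lead to reward. Three obstacles prevent us from using it directly.

**i)** An encoder reports the state as well as a recommendation. The learner can compare the reported transitions with $\mathcal P$, for all encoders at once and on the same data. A false encoder must therefore respond to actions as the correct one does.

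**ii)** A false encoder depends on past actions only through the true state, which takes few values. It cannot remember whether its recommendations were followed. Different action sequences merge, so it will sometimes report a return to the rewarding path after a mistake.

**iii)** The correct encoder must then exhibit such returns too. If $\mathcal P$ simply allowed them with noticeable probability, the learner could enter the rewarding path near its end and identify the encoder from the reward.

The small loss in the sensor resolves the third obstacle. Returns will require information that the codes occasionally omit, and the distractor will determine whether the frame supplies it. The first two obstacles are resolved by a careful choice of when returns occur.

## 4 Decoy Encoders

Fix $N\ge3$ and $\eta\in(0,1)$, and set

$$
k=\lceil\ln N\rceil,\quad n=10k^2+k,\quad q=\frac1{10k},\quad \varepsilon=\frac1{10n},\quad g=\Big\lceil\frac2\eta\ln(nN)\Big\rceil .
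$$

Let $m$ be the least power of two greater than $400kn$, and let $\zeta=1/(m-1)$. Then

$$
\frac1m\le\zeta\le\varepsilon\le q,\qquad \frac{4\zeta}{q}\le\varepsilon,\qquad (1-q)^{-5k}\le2. \tag{1}
$$

The last bound is Bernoulli's inequality.

### 4.1 The Latent POMDP

Actions are bits. An episode has $n$ rounds. Round $t$ starts from a *lane* $p_{t-1}\in\{1,\dots,m\}$ and a *status* $\sigma_{t-1}\in\{0,1\}$, with $p_0=1$ and $\sigma_0=1$. Each round has two phases.

**Steering.** If $\sigma_{t-1}=1$, a *key* $b_t$ is drawn uniformly from the lanes. Otherwise $b_t=*$. The agent spells out a new lane $p_t$ using $\log_2m$ actions. The state consists of $p_{t-1}$, $b_t$ and the bits spelled so far. The round is then assigned a *mode*:

| Situation | Mode |
|---|---|
| $\sigma_{t-1}=0$ | idle |
| $\sigma_{t-1}=1$ and $p_t\ne b_t$ | miss |
| $\sigma_{t-1}=1$ and $p_t=b_t$ | carry with probability $1-\varepsilon$, otherwise drop |

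**Gates.** Two gates, numbered $0$ and $1$, run in parallel for $g$ steps. Gate $i$ has a flag $f^i$, initially $1$. At each step it draws a fresh bit $c^i$, which is uniform if $f^i=1$ and is $0$ otherwise. The action $a$ updates both flags by

$$f^i\leftarrow f^i\cdot\mathbf 1\{a=c^i\}.$$

The state is $(p_{t-1},p_t,\text{mode},f^0,f^1,c^0,c^1)$. One further step displays the lanes, the mode and the final flags.

If $f^1=1$, the new status is $\sigma_t=1$. If $f^1=0$ and $f^0=1$, it is $\sigma_t=0$. If both flags are $0$, the process enters an absorbing *dead* state.

**Reward.** If the process survives round $n$, its final state is $(p_n,\sigma_n)$ and its reward is $\sigma_n$. There is no other reward.

**Sensor.** Each of the $g$ bit-drawing steps is *masked* independently with probability $\eta$. At a masked step, the code is the state with $c^0$ and $c^1$ replaced by "?", except that $c^1$ is kept in carry mode. At every other step the code is the state.

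**Lemma 1.** *This POMDP $\mathcal P$ has horizon $O(k^3/\eta)$ and $O(k^9)$ states and codes per step. It is $1$-decodable and $(1-\eta)$-observable, and $s_h$ is a function of $(o_h,a_h,o_{h+1})$. Some policy that uses only the current code has value at least $9/10$.*

*Proof.* The horizon is $n(\log_2m+g+1)+1$. There are $O(m^3)$ states and codes per step, and $m=O(k^3)$.

Given the codes so far, the omitted bits are independent, and each is uniform or zero according to its visible flag. The current code therefore determines the belief.

The unmasked code $s$ is emitted only by state $s$, and with probability at least $1-\eta$. Summing over these codes gives observability.

An omitted bit with flag $1$ equals the action exactly when the flag survives. The next code therefore determines it.

Finally, consider the policy that spells the key and then plays $c^1$ in carry mode. It earns reward unless a drop occurs, so its value is at least $(1-\varepsilon)^n\ge9/10$. ∎

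### 4.2 Matching Two Processes from Key Observations

**Hints.** Each frame will reveal the current bit of one gate, which we call the *hinted* gate. The other gate is almost impossible to pass, because about $\eta g$ of its bits must be guessed.

- *A surviving agent receives the number of the hinted gate as its next status.*

Outside carry mode the sensor treats the two gates symmetrically. The distractor can thus choose the status of an agent that follows the hints, while leaving the latent dynamics unchanged.

**Records.** Fix a lane sequence $p=(p_1,\dots,p_n)$. A *record* is a sequence $z=(b_t,\sigma_t)_{t\le n}$. A *letter* is a triple $v=(v^{\rm idle},v^{\rm miss},v^{\rm hit})$, which generates one round of a record as follows.

- If $\sigma_{t-1}=0$, then $b_t=*$, and $\sigma_t=1$ with probability $v^{\rm idle}$.
- If $\sigma_{t-1}=1$, then $b_t$ is uniform. We have $\sigma_t=1$ with probability $v^{\rm hit}$ if $b_t=p_t$, and with probability $v^{\rm miss}$ otherwise.

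For an infinite word $w=w_1w_2\cdots$, let $[w]_p$ be the law of the record generated by its first $n$ letters, starting from $\sigma_0=1$.

**Genuine letters.** Hints can choose the status after an idle round or a miss, but they cannot change the drop probability. The correct encoder can therefore realize the letters

$$\mathsf G_{xy}=(x,y,1-\varepsilon),\qquad x,y\in\{0,1\}.$$

**Decoy letters.** A *decoy table* consists of independent uniform lanes $\bar b_1,\dots,\bar b_n$ and an independently drawn word over three letters:

| Letter in round $t$ | Lanes $p_t$ given status $1$ | Triple |
|---|---|---|
| $\mathsf W$ (wide) | all | $(1,1,1)$ |
| $\mathsf T$ (thin) | only $\bar b_t$ | $(1/m,0,1)$ |
| $\mathsf E$ (empty) | none | $(0,0,0)$ |

The decoy starts with status $1$. It reports the key $b_t=\bar b_t$ when its previous status is $1$, and $b_t=*$ otherwise. Given its word $w$, its record along $p$ has law $[w]_p$. Its report in round $t$ depends on the lanes only through $p_{t-1}$ and $p_t$, which the true state supplies.

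**Signed cancellation.** A decoy must eventually stop reporting status $1$, since it cannot produce reward. An abrupt end would be noticed by an agent that had just landed on $\bar b_t$ by luck. Our second observation removes this event algebraically.

- *The signed combination $(1+\zeta)\mathsf T-\zeta\mathsf W=(0,-\zeta,1)$ never leaves status $0$. After $k$ such rounds, status $1$ has absolute weight at most $(2/m)^k$.*

An ending placed after these $k$ rounds is almost invisible. Negative weights cannot be sampled, however, and the last observation removes them.

- *If the signed block starts at a geometrically distributed time, its negative weights are absorbed by the positive weights of later starting times.*

Appendix A proves this for both alphabets and obtains the following.

**Lemma 2 (Matching).** *There are probability laws $\mu_D$ on decoy words and $\mu_G$ on genuine words such that, for every $p$, the laws $D_p=\mathbb E_{w\sim\mu_D}[w]_p$ and $G_p=\mathbb E_{w\sim\mu_G}[w]_p$ satisfy*

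$$\mathrm{TV}(D_p,G_p)\le e^{-k},\qquad D_p(\sigma_n=1)\le e^{-k}.$$

### 4.3 The Environments

We define environments $M_1,\dots,M_N$ over $\mathcal P$. The distractor consists of a genuine word drawn from $\mu_G$ and $N$ decoy tables with words drawn from $\mu_D$, all independent.

Suppose the genuine letter of round $t$ is $\mathsf G_{xy}$. The hinted gate is $x$ in idle mode, $y$ in miss mode, $1$ in carry mode and $0$ in drop mode. Write $(f^+,c^+)$ for the hinted gate and $(f^-,c^-)$ for the other.

A frame is a tuple $(y_h,o_h^1,\dots,o_h^N)$. Its *public part* $y_h$ shows the lanes and spelled bits held in the state. During the gate phase it also shows $f^+$ and $f^-$. At bit-drawing steps it further shows $c^+$, whether the step is masked, and $c^-$ if it is not masked. It does not show the number of the hinted gate.

In $M_j$, coordinate $o_h^j$ is the true code. Every other coordinate $o_h^i$ is built from the public part and the record of decoy $i$:

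- During steering and at the final step, it shows the decoy's key or status in place of the true one.
- During the gate phase, its mode is idle or miss as in Section 4.1, using the decoy's record. After a hit, its mode is carry if the decoy's $\sigma_t$ is $1$, and drop otherwise.
- It assigns the hinted gate the number $\sigma_t$ from the decoy's record, and the other gate the number $1-\sigma_t$. At masked steps it omits bits as the sensor prescribes for its mode.

A decoy in carry mode numbers the hinted gate $1$. No code therefore shows $c^-$ at a masked step. In the dead state, the public part and all coordinates show "dead".

Let $\Phi=\{\phi_1,\dots,\phi_N\}$, where $\phi_i$ returns coordinate $i$. Every frame is a function of $(s_h,o_h,\xi)$, and $\phi_j$ is correct in $M_j$.

## 5 Theoretical Analysis

The learner may know $\mathcal P$, $\Phi$ and the complete descriptions of $M_1,\dots,M_N$. Only the index $j$ is unknown. The proofs are in Appendix B.

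**Theorem 1 (Sample complexity lower bound).** *For every $N\ge3$ and $\eta\in(0,1)$, there are a two-action latent POMDP $\mathcal P$, environments $M_1,\dots,M_N$ over it, and encoders $\phi_1,\dots,\phi_N$ with the following properties.*

1. *$\mathcal P$ is $1$-decodable and $(1-\eta)$-observable. It has horizon $O(\eta^{-1}\log^3N)$ and $O(\log^9N)$ states and codes per step.*
2. *The encoder $\phi_j$ is correct in $M_j$, and a memoryless policy acting on its output has value at least $9/10$.*
3. *For an absolute constant $C$, every algorithm that plays $K$ episodes and returns a policy $\hat\pi$ satisfies*

$$\frac1N\sum_{j=1}^N\mathbb E_{M_j}\big[v_{M_j}(\hat\pi)\big]\le \frac{C(K+1)\ln^3N}{N}.$$

*In particular, expected suboptimality at most $1/2$ in every $M_j$ requires $K+1=\Omega(N/\log^3N)$.*

**Corollary 1 (Dependence on the horizon).** *Whenever $\eta H$ exceeds an absolute constant, there are such instances with horizon $H$, $O((\eta H)^3)$ states per step and $\log|\Phi|=O((\eta H)^{1/3})$ that require $\exp(\Omega((\eta H)^{1/3}))$ episodes.*

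The bound is superpolynomial already for $\eta H=\log^4H$. In that case the correct encoder is imperfect on only polylogarithmically many frames per episode, in expectation.

An *exogenous block MDP* (Efroni et al., 2022b) has a controlled state and an independently evolving exogenous state, both of which are determined by the frame.

**Corollary 2 (Nearly perfect decoders).** *The $\Omega(N/\log^3N)$ lower bound also holds for exogenous block MDPs with the known controlled dynamics of $\mathcal P$ and a class of $N$ decoders. One decoder returns the controlled state with probability at least $1-\eta$ at every step. Its errors depend only on that state and on fresh independent noise.*

**Remark (Tightness).** For any $L$-decodable latent POMDP, windows of $L$ codes and the intervening actions form a tabular MDP. One can run a tabular PAC algorithm with a fixed budget on each encoder, evaluate the resulting policies, and keep the best. This competes with the best code-based policy using $\tilde O(|\Phi|)$ times the tabular budget. The dependence on $|\Phi|$ in Theorem 1 is therefore optimal up to logarithmic factors.

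**Remark (Temporal correlation).** Suppose the distractor were redrawn at every step. Frames would then be emitted independently given the states, so memoryless value functions would have Bellman rank at most the number of states. The omitted bits are fresh, so the optimal code-based value function would have zero average Bellman error under every roll-in. The algorithm of Jiang et al. (2017) would then need only polynomially many episodes in $H$ and $\log N$. Memory in the distractor is essential to our bound.

## 6 Related Work

Sample-efficient algorithms are known for decodable POMDPs (Efroni et al., 2022a) and for observable or revealing ones (Golowich et al., 2022; Liu et al., 2022). Guo et al. (2023) and Zhang et al. (2024) learn representations in these settings. These works impose their structure on the process the learner observes. Theorem 1 does not contradict them. It shows that the structure cannot simply be moved behind an unknown encoder.

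The closest model is the exogenous block MDP of Efroni et al. (2022b), who give a polynomial guarantee for nearly deterministic dynamics. Later guarantees use factored observations (Efroni et al., 2022c), resets to visited states (Mhammedi et al., 2024), or deterministic dynamics with mixing noise (Levine et al., 2025). All assume exact realizability. Wu et al. (2024) study distractors together with partial observability, without a sample complexity bound. To our knowledge, Theorem 1 is the first superpolynomial lower bound for selecting an encoder whose codes form a small, known and observable POMDP.

Other lower bounds have different causes. Du et al. (2020) use worst-case approximation error in linear features. Sekhari et al. (2021) give the learner a policy class, whose members make no testable claims about the dynamics. Amortila et al. (2024) show that an unknown decoder can make a known latent MDP hard when the latent state space is large. Here the latent space has polylogarithmic size.

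Our construction draws on several earlier ideas. The rewarding path is a combination lock (Krishnamurthy et al., 2016). Hiding structure by making mixtures agree on observed data, and by using a large space of labels that never repeat, is central to the offline lower bounds of Foster et al. (2022) and Jia et al. (2024). Signed mixtures of local tables are familiar from the study of non-signalling correlations (Abramsky and Brandenburger, 2011). The new ingredients are the hinted gates and the two positive mixtures of Lemma 2.

## 7 Conclusion

Decodability and observability of an encoded process do not imply that its encoder can be learned efficiently. With temporally correlated distractors, an arbitrarily small constant rate of sensor loss can force exhaustive search. A polynomial guarantee for methods that encode first and model second therefore needs a further assumption, such as a restriction on the distractors or stronger access to the environment. Our argument uses the fact that frames occasionally reveal a bit that the encoder omits, and it does not settle the case of a lossless encoder.

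## References

- Abramsky, S. and Brandenburger, A. (2011). The sheaf-theoretic structure of non-locality and contextuality. *New Journal of Physics*.
- Amortila, P., Foster, D., Jiang, N., Krishnamurthy, A. and Mhammedi, Z. (2024). Reinforcement learning under latent dynamics: toward statistical and algorithmic modularity. *NeurIPS*.
- Du, S., Kakade, S., Wang, R. and Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Efroni, Y., Jin, C., Krishnamurthy, A. and Miryoosefi, S. (2022a). Provable reinforcement learning with a short-term memory. arXiv:2202.03983.
- Efroni, Y., Misra, D., Krishnamurthy, A., Agarwal, A. and Langford, J. (2022b). Provable RL with exogenous distractors via multistep inverse dynamics. arXiv:2110.08847.
- Efroni, Y., Foster, D., Misra, D., Krishnamurthy, A. and Langford, J. (2022c). Sample-efficient reinforcement learning in the presence of exogenous information. *COLT*.
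- Foster, D., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*.
- Golowich, N., Moitra, A. and Rohatgi, D. (2022). Learning in observable POMDPs, without computationally intractable oracles. arXiv:2206.03446.
- Guo, J. et al. (2023). Provably efficient representation learning with tractable planning in low-rank POMDP. arXiv:2306.12356.
- Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: role of state aggregation and trajectory data. *COLT*.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. and Schapire, R. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Krishnamurthy, A., Agarwal, A. and Langford, J. (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- Levine, A., Stone, P. and Zhang, A. (2025). Learning a fast mixing exogenous block MDP using a single trajectory. arXiv:2410.03016.
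- Liu, Q., Chung, A., Szepesvári, C. and Jin, C. (2022). When is partially observable reinforcement learning not scary? arXiv:2204.08967.
- Mhammedi, Z., Foster, D. and Rakhlin, A. (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.
- Sekhari, A., Dann, C., Mohri, M., Mansour, Y. and Sridharan, K. (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*.
- Wu, L. et al. (2024). Generalizing multi-step inverse models for representation learning to finite-memory POMDPs. Preprint.
- Zhang, H., Ren, T., Xiao, C., Schuurmans, D. and Dai, B. (2024). Provable representation with efficient planning for partially observable reinforcement learning. arXiv:2311.12244.

## A Proof of the Matching Lemma

The weight $[w]_p(z)$ is a product of $n$ factors, and factor $t$ is affine in the letter $w_t$. We use the same product to define a signed measure $[w]_p$ for letters in $\mathbb R^3$. Any letter can then be expanded as a combination of other letters whose coefficients sum to one.

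### A.1 The Two Mixtures

Write $\mathsf O=\mathsf G_{00}$, and set

$$\alpha=(1-\varepsilon)\Big(q+\frac{1-q}m\Big),\qquad\beta=(1-\varepsilon)q,\qquad\zeta'=(1-\varepsilon)\zeta.$$

Define probability weights on the two alphabets by

$$a(\mathsf W)=(1-\varepsilon)q,\qquad a(\mathsf T)=(1-\varepsilon)(1-q),\qquad a(\mathsf E)=\varepsilon,$$

$$a'(\mathsf G_{xy})=\alpha^x(1-\alpha)^{1-x}\beta^y(1-\beta)^{1-y}.$$

Both have mean letter $\mathsf A=(\alpha,\beta,1-\varepsilon)$.

Define signed weights of total mass one, equal to zero on unlisted letters, by

$$\theta(\mathsf T)=1+\zeta,\quad\theta(\mathsf W)=-\zeta,\qquad\qquad\theta'(\mathsf O)=1+\zeta',\quad\theta'(\mathsf G_{01})=-\zeta'.$$

Their mean letters are, respectively,

$$\mathsf Y=(0,-\zeta,1),\qquad\mathsf Z=(0,-\zeta',1-\varepsilon)=(1-\varepsilon)\mathsf Y+\varepsilon\mathsf E. \tag{2}$$

Let $\lambda_u=q(1-q)^u$ for $u\ge0$. Let $\kappa_i=\varepsilon(1-\varepsilon)^i$ for $0\le i<k$, and let $\kappa_k=(1-\varepsilon)^k$. Both sequences sum to one. Define

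$$\mu_D=\sum_{u\ge0}\sum_{i=0}^k\lambda_u\kappa_i\;a^{\otimes u}\otimes\theta^{\otimes i}\otimes\delta_{\mathsf E\mathsf E\cdots},$$

$$\mu_G=\sum_{u\ge0}\lambda_u\;(a')^{\otimes u}\otimes(\theta')^{\otimes k}\otimes\delta_{\mathsf O\mathsf O\cdots}.$$

These series converge absolutely and have total mass one. We first show that both are nonnegative.

### A.2 Positivity of $\mu_D$

Group the terms by $\ell=u+i$. For a word $w$ of length $\ell$, group $\ell$ gives the word $w\mathsf E\mathsf E\cdots$ the weight

$$\lambda_\ell\prod_{t\le\ell}a(w_t)\;\cdot\sum_{i=0}^{\min(k,\ell)}\kappa_i(1-q)^{-i}\prod_{t=\ell-i+1}^{\ell}\frac{\theta(w_t)}{a(w_t)}. \tag{3}$$

By (1),

$$0<\frac{\theta(\mathsf T)}{a(\mathsf T)}\le(1-q)^{-3},\qquad\frac{|\theta(\mathsf W)|}{a(\mathsf W)}\le\frac{2\zeta}q\le\frac\varepsilon2,\qquad\theta(\mathsf E)=0.$$

The summand $i=0$ in (3) equals $\varepsilon$. A negative summand contains a factor from $\mathsf W$, so its absolute value is at most

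$$\kappa_i(1-q)^{-4k}\,\frac\varepsilon2\le\kappa_i\varepsilon.$$

The negative summands therefore total at most $\varepsilon$ in absolute value. Every group is nonnegative.

### A.3 Positivity of $\mu_G$

Fix a genuine word $w$ that is eventually constant at $\mathsf O$. Let $h_u$ be the weight it receives from term $u$ of $\mu_G$. If all letters of $w$ are $\mathsf O$, every $h_u$ is nonnegative.

Otherwise let $\ell$ be the last position with $w_\ell\ne\mathsf O$. Then $h_u\ge0$ for $u\ge\ell$, and $h_u=0$ for $u<\ell-k$. Moreover,

$$h_\ell=\lambda_\ell(1+\zeta')^k\prod_{t\le\ell}a'(w_t)>0.$$

Since $1-\alpha\ge(1-q)(1-1/m)\ge(1-q)^2$ and $1-\beta\ge1-q$, we have

$$\frac{\theta'(\mathsf O)}{a'(\mathsf O)}\le(1-q)^{-4},\qquad\frac{|\theta'(\mathsf G_{01})|}{a'(\mathsf G_{01})}=\frac{\zeta}{(1-\alpha)q}\le\frac\varepsilon2.$$

The other two ratios vanish. Because $w_\ell\ne\mathsf O$, every $u$ with $\max(0,\ell-k)\le u<\ell$ satisfies

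$$\frac{|h_u|}{h_\ell}\le(1-q)^{-(\ell-u)}\prod_{t=u+1}^{\ell}\frac{|\theta'(w_t)|}{a'(w_t)}\le(1-q)^{-5k}\,\frac\varepsilon2\le\varepsilon.$$

Hence $\mu_G(w)\ge(1-k\varepsilon)h_\ell\ge0$.

### A.4 Comparing the Records

By affinity,

$$G_p=\sum_u\lambda_u[\mathsf A^u\mathsf Z^k\mathsf O^\infty]_p,\qquad D_p=\sum_u\lambda_u\sum_{i=0}^k\kappa_i[\mathsf A^u\mathsf Y^i\mathsf E^\infty]_p.$$

Use (2) to expand $\mathsf Z^k$ up to the first occurrence of $\mathsf E$:

$$[\mathsf A^u\mathsf Z^k\mathsf O^\infty]_p=\sum_{i<k}\kappa_i[\mathsf A^u\mathsf Y^i\mathsf E\,\mathsf Z^{k-i-1}\mathsf O^\infty]_p+\kappa_k[\mathsf A^u\mathsf Y^k\mathsf O^\infty]_p.$$

After $\mathsf E$ the status is $0$. The letters $\mathsf Z$, $\mathsf O$ and $\mathsf E$ all have first coordinate $0$, so they keep it there. In each term with $i<k$, the suffix can thus be replaced by $\mathsf E^\infty$. It follows that

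$$G_p-D_p=\kappa_k\sum_u\lambda_u\Big([\mathsf A^u\mathsf Y^k\mathsf O^\infty]_p-[\mathsf A^u\mathsf Y^k\mathsf E^\infty]_p\Big).$$

The difference in parentheses vanishes if $u+k\ge n$. Otherwise it is supported on records with $\sigma_{u+k}=1$. Since $\mathsf Y$ has first coordinate $0$, such a record has nonzero weight only if $\sigma_u=\dots=\sigma_{u+k}=1$.

Summed over the key, the absolute weight with which $\mathsf Y$ takes status $1$ to status $1$ is

$$\frac1m+\frac{m-1}m\,\zeta=\frac2m.$$

The letters $\mathsf A$, $\mathsf O$ and $\mathsf E$ define probability kernels. Each of the two measures therefore has absolute mass at most $(2/m)^k$ on these records. This gives

$$\mathrm{TV}(D_p,G_p)\le(2/m)^k\le e^{-k}.$$

Finally, a decoy has $\sigma_n=1$ only if its $n$th letter is not $\mathsf E$. Such words arise only from the groups $\ell\ge n$ of Section A.2. These groups are nonnegative, and their total mass is

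$$\sum_{u+i\ge n}\lambda_u\kappa_i\le(1-q)^{n-k}\le e^{-k}.$$

This proves Lemma 2. ∎

## B Proof of the Lower Bound

Lemma 2 concerns fixed lane sequences, whereas a policy can choose lanes after reading the codes. The next lemma shows that adaptivity tests only a few encoders per episode. Let $P_j^\pi$ be the law of one episode of $\pi$ in $M_j$.

**Lemma 3.** *There is an environment $M_0$ with zero reward such that, for every policy $\pi$,*

$$\sum_{j=1}^N\mathrm{TV}(P_0^\pi,P_j^\pi)\le n\ln m+5.$$

*Proof.* **Idealized environments.** Let $\tilde M_j$ be $M_j$ with one change: every round ends with status equal to the number of the hinted gate, whatever the flags are. Thus $\tilde M_j$ never dies. Let $\tilde M_0$ have the same public process, a decoy in every coordinate, and zero reward.

To *censor* a trajectory, find the first round that ends with $f^+=0$, if there is one. Replace all later frames by the dead frame and the reward by zero. Define $M_0$ as the censored version of $\tilde M_0$. Run $\pi$ in $\tilde M_j$ by showing it censored frames, and let $\tilde P_j$ be the law of the uncensored trajectory.

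Couple $M_j$ and $\tilde M_j$ through the same randomness. The trajectory of $M_j$ equals the censored trajectory of $\tilde M_j$ unless some round of the latter ends with $f^-=1$.

At each bit-drawing step with $f^-=1$, the step is masked with probability $\eta$. In that case $c^-$ is uniform and independent of everything the agent has seen. The flag therefore survives each step with conditional probability at most $1-\eta/2$. The coupling fails with probability at most $n(1-\eta/2)^g\le1/N$. Since censoring cannot increase total variation,

$$\mathrm{TV}(P_0^\pi,P_j^\pi)\le\mathrm{TV}(\tilde P_0,\tilde P_j)+\frac1N. \tag{4}$$

**Likelihoods.** Fix an action sequence, with lane sequence $p$. In $\tilde M_j$, the record $z^j$ of coordinate $j$ has law $G_p$. The other records have law $D_p$, and all records are independent.

The two gates follow the same rule, and the hinted one is selected before they start. The public process is therefore independent of the records and has the same law in $\tilde M_0,\dots,\tilde M_N$. Moreover, every coordinate, including the correct one, is the same function of the public process and its own record.

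Under an adaptive policy, the probability of a trajectory is its probability under the realized action sequence, multiplied by the policy's action probabilities. Those factors cancel in likelihood ratios. The reward is $0$ in $\tilde M_0$ and $\sigma_n(z^j)$ in $\tilde M_j$. So for every trajectory $\tau$ in the support of $\tilde P_0$,

$$\frac{\tilde P_j(\tau)}{\tilde P_0(\tau)}=\frac{G_p(z^j)\,\mathbf 1\{\sigma_n(z^j)=0\}}{D_p(z^j)}.$$

On the support of $D_p$, define

$$\psi_p(z)=\Big(1-\frac{G_p(z)\,\mathbf 1\{\sigma_n(z)=0\}}{D_p(z)}\Big)_+\in[0,1].$$

Then $\mathrm{TV}(\tilde P_0,\tilde P_j)=\mathbb E_{\tilde P_0}\psi_p(z^j)$. For each fixed $p$, Lemma 2 gives

$$\mathbb E_{z\sim D_p}\psi_p(z)\le\mathrm{TV}(D_p,G_p)+D_p(\sigma_n=1)\le2e^{-k}\le\frac2N. \tag{5}$$

**Removing adaptivity.** Let $z^j(p)$ be the record of decoy table $j$ along $p$, and put $V_p=\sum_j\psi_p(z^j(p))$. For fixed $p$ the summands are independent. The inequality $e^x\le1+(e-1)x$ on $[0,1]$, together with (5), gives

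$$\mathbb Ee^{V_p}\le e^{2(e-1)}\le e^4.$$

However the policy chooses its lanes, it realizes one of $m^n$ sequences. By Jensen's inequality,

$$\sum_j\mathrm{TV}(\tilde P_0,\tilde P_j)\le\mathbb E\max_pV_p\le\ln\sum_p\mathbb Ee^{V_p}\le n\ln m+4.$$

Summing (4) over $j$ completes the proof. ∎

**Proof of Theorem 1.** Items 1 and 2 follow from Lemma 1 and Section 4.3.

For item 3, run the returned policy as episode $K+1$. Let $Q_j$ be the law of the whole interaction with $M_j$, and let $\pi_e$ be the policy used in episode $e$.

Couple $Q_0$ and $Q_j$ by sharing the algorithm's randomness and, while the histories agree, coupling each episode maximally. The probability that the first disagreement occurs in episode $e$ is at most $\mathbb E_{Q_0}\mathrm{TV}(P_0^{\pi_e},P_j^{\pi_e})$. By Lemma 3,

$$\sum_j\mathrm{TV}(Q_0,Q_j)\le\sum_{e=1}^{K+1}\mathbb E_{Q_0}\sum_j\mathrm{TV}(P_0^{\pi_e},P_j^{\pi_e})\le(K+1)(n\ln m+5).$$

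The last reward lies in $\{0,1\}$ and vanishes under $Q_0$. Hence $\mathbb E_{M_j}v_{M_j}(\hat\pi)\le\mathrm{TV}(Q_0,Q_j)$. Since $n\ln m+5=O(\ln^3N)$, item 3 follows. ∎

**Proof of Corollary 1.** Take $N=\lfloor\exp(c(\eta H)^{1/3})\rfloor$ for a small absolute constant $c$. Pad the episode to length $H$ with steps in which nothing happens. ∎

**Proof of Corollary 2.** Fix a large integer $U$. A *codebook* assigns to each token $u\in\{1,\dots,U\}$ a distractor $\xi(u)$ and pads $r_h(u)\in\mathbb Z_S$, where the states at each step are numbered in $\mathbb Z_S$.

Given $j$ and a codebook, let the exogenous state be a uniform token that stays fixed during the episode. Show the frame of $M_j$ with distractor $\xi(u)$, together with $u$ and $s_h+r_h(u)$. This frame determines both $u$ and $s_h$, so the environment is an exogenous block MDP.

Decoder $i$ applies $\phi_i$ and replaces each omitted bit by $0$. Decoder $j$ then errs only at masked steps, and the policy of Lemma 1 can be run on its output.

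Now draw the codebook at random, with independent distractors and independent uniform pads. As long as no token repeats, the learner sees episodes of $M_j$ accompanied by noise that is independent of them. A repeat within $K+1$ episodes has probability at most $(K+1)^2/U$.

The average value in Theorem 1 therefore increases by at most this amount. For any budget $K<N$, the choice $U=10N^2$ makes it at most $1/10$. By averaging, some fixed index and codebook give expected value at most

$$\frac{C(K+1)\ln^3N}{N}+\frac1{10},$$

while the optimal value is at least $9/10$. ∎
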